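\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{lemm}[theo]{Lemma}

\newcommand{\ew}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\rn}{\mathbb{R}}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\tod}{\stackrel{d}{\longrightarrow}}

\title{Bivariate change point detection without a smallest window:\\
an asymptotically exact multi-scale test under four moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A test for changes in expectation and variance is studied. Messer's bivariate moving sum test is known to keep its level for finitely many windows proportional to the sample size $N$. We remove this restriction and keep his null model: independent variables with four moments and a periodically varying distribution. Once the covariance is estimated from the two adjacent windows together, all windows $1,\ldots,\lfloor N/2\rfloor$ can be used at once. The penalized maximum converges to its Brownian counterpart for every monotone continuous penalty that makes the latter finite, and we characterize these penalties by a series. The test has asymptotic level exactly $\alpha$ and attains the Gaussian detection boundary, including the constant. We also extend the original tests. The circle and the square remain valid down to windows $N^\gamma$, for any $\gamma>0$. The ellipse is valid throughout the model if and only if the smallest window is at least of order $N^{1/6}(\log N)^{-1/3}$.
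\end{abstract}

\section{Introduction}

Moving sum (MOSUM) methods search a sequence of $N$ random variables (RVs) for change points by comparing two adjacent windows of size $h$. Short segments call for small windows and weak effects for large ones, so one would like to use all windows together. \citet{Messer} compares both the means and the empirical variances. His main result (Theorem 5.1, and Theorem 8.2 for several windows) gives the asymptotic level of three tests, with a circle, an ellipse or a square as rejection boundary. It needs only four moments, and it permits skewness and periodic variation of the distribution. However, the windows must be finite in number and proportional to $N$. We extend this result to all windows.

Earlier work reaches small windows at a price. \citet{LM} treat a continuum of windows for the mean, all still proportional to $N$. For one window $h=o(N)$, Gumbel limits are given by \citet{EK} and, in a framework that includes expectation and variance, by \citet{KR}. The latter require $h\gg N^{2/(2+\eta)}\log N$ and a strong approximation with error $O(N^{1/(2+\eta)})$, which here takes more than four moments. Scales are combined optimally by the additive penalty of \citet{DS}, who assume Gaussian noise. Its extensions to exponential families exclude windows below a power of $\log N$ \citep{FMS,KMW}. Indeed, \citet{KM} show that on all scales this calibration can fail even for sub-Gaussian noise of known variance. They use a multiplicative weight instead, and obtain convergence of the upper part of the distribution under sub-Gaussian tails. This gives the optimal detection rate, though not the constant. H\"older-type weights are used by \citet{Fryz} and \citet{KDW}. For symmetric noise, small windows can be handled by signed ranks \citep{Rohde}, or by self-normalization with conservative Bonferroni thresholds \citep{WP,Walther}. Closest in spirit to our approach is the observation of \citet{Walther} that, for normal data, studentizing a contrast with the variance of the whole sample restores a normal tail.

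We change one ingredient of Messer's ellipse test: the covariance matrix is estimated from the union of the two windows. For windows proportional to $N$ this makes no asymptotic difference under the null hypothesis. We obtain three results. First, the pooled statistic has a pivotal limit over all windows, for precisely those penalties that work for Brownian motion (Theorem \ref{main}). Neither symmetry, nor further moments, nor a smallest window is required. Second, the test attains the Gaussian detection boundary (Theorem \ref{power}). Third, we extend Messer's three unmodified tests to small windows, and find the exact range for the ellipse (Theorem \ref{orig}).

Section \ref{s:idea} explains the idea and Section \ref{s:model} fixes the model. Section \ref{s:mosum} contains the statistics and the key maximal inequality. The test follows in Section \ref{s:test}, detection in Section \ref{s:cpd}, and the unmodified statistics in Section \ref{s:orig}. All proofs are collected in the Appendix.

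\section{The idea of pooling}\label{s:idea}

Under four moments the largest observation can be almost of order $N^{1/4}$. It dominates any small window that contains it, so the local covariance estimators are not uniformly consistent. Studentization alone does not cure this. Messer's ellipse centers the two windows at different means, and we will see that one outlier of size $m\gg h^{3/2}$ then produces a statistic at least of order $m/h^{3/2}$.

After pooling, the statistic has a geometric meaning. Label the left window by $-1$ and the right one by $+1$. The statistic is the length of the least squares fit of these labels by a quadratic polynomial in the data. Regressing group membership on $X$ and $X^2$ is the two-sample test of \citet{OBrien}. Two facts make it suitable for scanning. An outlier adds at most one to the squared length. And since the windows have equal size, the labels behave like fair signs given the pooled values, however skewed the data are. This takes the place of the symmetry assumption in the conditional arguments of \citet{Efron} and \citet{Pinelis94}.

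\section{The Model}\label{s:model}

\paragraph{Auxiliary processes} The noise is that of \citet{Messer}.

\begin{defi}\normalfont
An \textit{auxiliary process} is a sequence $(X_i)_{i\in\mathbb Z}$ of independent RVs with finite fourth moments, common expectation $\mu$ and common variance $\sigma^2$, whose laws have a period $p\ge1$, and for which
\[
\Sigma:=\begin{pmatrix}\sigma^2&\mu^{\{3\}}\\ \mu^{\{3\}}&\nu^2\end{pmatrix},
\qquad \mu^{\{k\}}:=\frac1p\sum_{i=1}^p\ew[(X_i-\mu)^k],\qquad \nu^2:=\mu^{\{4\}}-\sigma^4,
\]
is regular. The correlation matrix of $\Sigma$ is $\Gamma$, with off-diagonal entry $\rho:=\mu^{\{3\}}/(\sigma\nu)$.
\end{defi}

Regularity is also used throughout Messer's paper. It fails only if all $X_i$ are concentrated on the same two points. The period need not be known.

\paragraph{Change points} We observe $X_i=\mu_i+\sigma_iZ_i$ for $i=1,\ldots,N$. Here $(Z_i)$ is a fixed auxiliary process with expectation zero and unit variance, and the constants $\mu_i$ and $\sigma_i>0$ may depend on $N$. The set of change points is $C:=\{c:(\mu_c,\sigma_c)\ne(\mu_{c+1},\sigma_{c+1})\}$. Under $\mathcal H_0:C=\emptyset$ the data come from a fixed but arbitrary auxiliary process. This is Messer's null hypothesis, with our $N$ and $h$ standing for his $nT$ and $nh$.

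\section{The moving sum processes}\label{s:mosum}

\paragraph{The joint statistic and its pooled version}
A \textit{pair} $(h,t)$ consists of integers $1\le h\le t\le N-h$. Its windows are the integer intervals $I_\ell:=(t-h,t]$ and $I_r:=(t,t+h]$, and $I_0:=I_\ell\cup I_r$. For $j\in\{\ell,r,0\}$ let $\hat\mu_j$, $\hat\sigma_j^2$, $\hat\nu_j^2$ and $\hat\Sigma_j$ be the parameters of the empirical distribution of $(X_i)_{i\in I_j}$. Set $\Delta=(\Delta_1,\Delta_2)^\tp:=(\hat\mu_r-\hat\mu_\ell,\ \hat\sigma_r^2-\hat\sigma_\ell^2)^\tp$. Messer's statistic is
\[
J_{h,t}=(E_{h,t},V_{h,t})^\tp:=\sqrt h\,\Big(\frac{\Delta_1}{(\hat\sigma_r^2+\hat\sigma_\ell^2)^{1/2}},\ \frac{\Delta_2}{(\hat\nu_r^2+\hat\nu_\ell^2)^{1/2}}\Big)^\tp .
\]
He measures it by the Euclidean norm $d_I$ (circle), the maximum norm $d_\infty$ (square), or $d_{\hat\Gamma}(z):=(z^\tp\hat\Gamma^{-1}z)^{1/2}$ (ellipse). Here $\hat\Gamma$ is the correlation matrix of $\hat\Sigma_r+\hat\Sigma_\ell$, with off-diagonal entry $\hat\rho$. Undefined values may be set arbitrarily. The ellipse statistic $D_{h,t}:=d_{\hat\Gamma}(J_{h,t})$ and its pooled version $R_{h,t}\ge0$ are given by
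\begin{align}\label{DR}
D_{h,t}^2=h\,\Delta^\tp(\hat\Sigma_r+\hat\Sigma_\ell)^{-1}\Delta
\qquad\text{and}\qquad
R_{h,t}^2:=h\,\Delta^\tp(2\hat\Sigma_0)^{+}\Delta ,
\end{align}
where $+$ marks the Moore--Penrose inverse.

Let $\eps_i:=-1$ on $I_\ell$ and $\eps_i:=1$ on $I_r$. In $\rn^{I_0}$ the vectors $(X_i-\hat\mu_0)_i$ and $((X_i-\hat\mu_0)^2-\hat\sigma_0^2)_i$ have Gram matrix $2h\hat\Sigma_0$, and their inner products with $\eps$ form $h\Delta$. So $R_{h,t}$ is the length of the projection of $\eps$ on their span. All three vectors are orthogonal to the constants. With $\mathcal P$ the polynomials of degree at most two and $0/0:=0$, this gives
\begin{align}\label{proj}
R_{h,t}=\sup_{f\in\mathcal P}\ \frac{\sum_{i\in I_0}\eps_if(X_i)}{\big(\sum_{i\in I_0}f(X_i)^2\big)^{1/2}}\ \le\ \sqrt{2h}.
\end{align}

\paragraph{Small windows} For each $h$, the tail of $R_{h,t}^2$ is at most a multiple of the $\chi_2^2$ tail.

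\begin{lemm}\label{tail}
Let $C=\emptyset$. Define $R$ by (\ref{proj}) from two disjoint intervals $I_\ell,I_r$ of equal length, adjacent or not. Let $\mathcal G$ be generated by the $p$ unordered samples $\{X_i:i\in I_0,\ i\equiv m \bmod p\}$, $m=1,\ldots,p$. Then $\pr(R>x\mid\mathcal G)\le 23e^{15p}\,e^{-x^2/2}$ for all $x\ge0$.
\end{lemm}

Our main tool is a maximal inequality of the same order as for Brownian motion. It places no condition on the relation between window and threshold.

\begin{prop}\label{maxi}
Let $C=\emptyset$. There is a constant $K$, depending only on the law of the auxiliary process, such that for all $N$, all $g>0$ and all $x\ge1$
\[
\pr\Big(\max_{g<h\le2g}\ \max_t R_{h,t}>x\Big)\le K\,\frac Ng\,x^4e^{-x^2/2}.
\]
\end{prop}

\paragraph{Large windows} For a path $w:[0,1]\to\rn^2$ and $0<u\le s\le1-u$ put
\[
\mathcal L_{u,s}(w):=\frac{w(s+u)-2w(s)+w(s-u)}{\sqrt{2u}} .
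\]
We write $\mathcal L_{u,s}:=\mathcal L_{u,s}(W)$ for a planar Brownian motion $W$. Let $\xi_i:=(X_i-\mu,(X_i-\mu)^2-\sigma^2)^\tp$, and let $W_N$ interpolate $W_N(t/N):=(N\Sigma)^{-1/2}\sum_{i=1}^t\xi_i$ linearly. The next lemma is Messer's Proposition 4.2, stated uniformly in the window.

\begin{lemm}\label{large}
Let $C=\emptyset$ and $\delta>0$. Then $W_N\tod W$ in the supremum norm. Uniformly over the pairs with $h>\delta N$, and with $L:=\mathcal L_{h/N,t/N}(W_N)$,
\[
R_{h,t}^2=|L|^2+o_\pr(1),\qquad D_{h,t}^2=|L|^2+o_\pr(1),\qquad J_{h,t}=\mathrm{diag}(\sigma,\nu)^{-1}\Sigma^{1/2}L+o_\pr(1).
\]
\end{lemm}

\section{The statistical test}\label{s:test}

\paragraph{Penalties} A \textit{penalty} is a continuous non-increasing function $\psi:(0,1/2]\to[0,\infty)$. With $\psi_k:=\psi(2^{-k})$, we call it \textit{admissible} if
\begin{align}\label{series}
\sum_{k\ge1}2^k(1+\psi_k)^2e^{-\psi_k/2}<\infty .
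\end{align}
This is a condition of the type found by \citet{CES} for Brownian increments. For example, $2\log(1/u)+\beta\log\log(e/u)$ is admissible iff $\beta>6$. The boundary of \citet{DS} corresponds to $\psi(u)=(\sqrt{2\log(1/u)}+q)^2$, which is admissible for each $q>0$.

\paragraph{The limit theorem} Let $H_N\subset\{1,\ldots,\lfloor N/2\rfloor\}$ be window sets such that $H_N/N$ converges in Hausdorff distance to a compact set $U\ne\{0\}$. The main example is the set of all windows, with $U=[0,1/2]$. Dyadic windows are another. Define
\begin{align}\label{M}
M_N:=\max_{h\in H_N}\max_t\big[R_{h,t}^2-\psi(h/N)\big],
\qquad
M^*:=\sup_{u\in U\setminus\{0\}}\ \max_{u\le s\le1-u}\big[|\mathcal L_{u,s}|^2-\psi(u)\big].
\end{align}
For $\alpha\in(0,1)$ we reject $\mathcal H_0$ if $M_N$ exceeds the $(1-\alpha)$-quantile $Q$ of $M^*$. This quantile depends only on $\alpha$, $\psi$ and $U$.

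\begin{theo}\label{main}
Assume $\mathcal H_0:C=\emptyset$, and let $\psi$ be a penalty.
\begin{itemize}
\item[(a)] If $\psi$ is admissible, then $M^*$ is a.s.~finite with a continuous distribution function, and $M_N\tod M^*$. In particular $\lim_{N\to\infty}\pr(M_N>Q)=\alpha$.
\item[(b)] If $\psi$ is not admissible and $U=[0,1/2]$, then $M^*=\infty$ a.s.~and $M_N\to\infty$ in probability.
\end{itemize}
\end{theo}

Thus, for the set of all windows, heavy tails, skewness and periodicity do not reduce the class of usable penalties at all.

\section{Change point detection}\label{s:cpd}

In this section we use all windows and $\psi(u)=2\log(1/u)+7\log\log(e/u)$. A pair is \textit{significant} if $R_{h,t}^2>\psi(h/N)+Q$. Let $\nu$ and $\Gamma$ belong to $(Z_i)$. Messer's effect of a change point $c$ is
\[
j_c:=\Big(\frac{\mu_{c+1}-\mu_c}{(\sigma_{c+1}^2+\sigma_c^2)^{1/2}},\ \frac{\sigma_{c+1}^2-\sigma_c^2}{\nu\,(\sigma_{c+1}^4+\sigma_c^4)^{1/2}}\Big)^\tp .
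\]
Call $c$ \textit{$h$-isolated} if $h\le c\le N-h$ and $C\cap(c-h,c+h)=\{c\}$.

\begin{theo}\label{power}
Let $\eta\in(0,2)$, and let $c$ and $h$ depend on $N$.
\begin{itemize}
\item[(a)] Whatever the number of change points, with probability at least $1-\alpha-o(1)$ every significant pair $(h',t)$ has a change point in $(t-h',t+h')$.
\item[(b)] Let $c$ be $h$-isolated, with $h/N\to0$, $j_c\to0$ and $h\,d_\Gamma(j_c)^2\ge(2+\eta)\log(N/h)$. Then $(h,c)$ is significant with probability tending to one.
\item[(c)] Let the $Z_i$ be standard normal, $h/N\to0$ and $h/\log N\to\infty$. Consider the signals having an $h$-isolated change point with $h\,d_\Gamma(j_c)^2=(2-\eta)\log(N/h)$. For any test of asymptotic level $\alpha$, the infimum of the power over these signals is at most $\alpha+o(1)$.
\end{itemize}
\end{theo}

Part (c) is the familiar lower bound argument, as in \citet{DS}. It shows that the constant $2$, which by (b) suffices for every noise of the model, cannot be lowered for normal noise.

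\section{The joint process in case of small windows}\label{s:orig}

We return to Messer's own statistics. Define $M_N(I)$, $M_N(\infty)$ and $M_N(\hat\Gamma)$ by replacing $R_{h,t}$ in (\ref{M}) with $d_I(J_{h,t})$, $d_\infty(J_{h,t})$ and $D_{h,t}$. Let $h_N:=\min H_N$.

\begin{theo}\label{orig}
Assume $\mathcal H_0:C=\emptyset$. Let $\psi$ be admissible and $Q$ as in Theorem \ref{main}.
\begin{itemize}
\item[(a)] Let $h_N\ge N^\gamma$ for some $\gamma>0$ and all large $N$. Then $\limsup_N\pr(M_N(\infty)>Q)\le\alpha$. If $\rho=0$, then $M_N(I)\tod M^*$.
\item[(b)] If $\liminf_N h_NN^{-1/6}(\log N)^{1/3}>0$, then $M_N(\hat\Gamma)\tod M^*$.
\item[(c)] Let this limit inferior be zero, $H_N=\{h_N,\ldots,\lfloor N/2\rfloor\}$ and $\psi(u)=O(\log(1/u))$. Then $\limsup_N\pr(M_N(\hat\Gamma)>Q)=1$ for some auxiliary process of i.i.d.~symmetric RVs.
\end{itemize}
\end{theo}

Messer's statements on these three tests are the special case in which $N=nT$, $H_N=nH$ for a finite set $H$, and $\psi$ vanishes on $[\min H/T,1/2]$. Table \ref{tab} compares the four tests.

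\begin{table}[h!]
\centering\small
\begin{tabular}{|l|c|l|c|}
\hline
statistic & limiting level & smallest window & extra assumption\\ \hline\hline
circle $M_N(I)$ & $=\alpha$ & $N^\gamma$ (sufficient) & $\rho=0$\\ \hline
square $M_N(\infty)$ & $\le\alpha$ & $N^\gamma$ (sufficient) & none\\ \hline
ellipse $M_N(\hat\Gamma)$ & $=\alpha$ & order $N^{1/6}(\log N)^{-1/3}$ (sharp) & none\\ \hline
pooled ellipse $M_N$ & $=\alpha$ & $1$ & none\\ \hline
\end{tabular}
\caption{Windows permitted under four moments.}\label{tab}
\end{table}

\section{Discussion}

We extended the bivariate MOSUM test from finitely many large windows to all windows, within the original null model. Pooling is essential for this: without it, a single outlier can invalidate the ellipse test below the order $N^{1/6}(\log N)^{-1/3}$. With it, the user need not choose a smallest window. By (\ref{proj}), windows with $2h\le\psi(h/N)+Q$ simply never reject.

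Some limitations remain. The proof uses independence and equal sizes of the two windows, whereas several of the works cited in the Introduction allow serial dependence. The results are asymptotic for each fixed noise law, and we have not studied finite sample accuracy. For the circle and the square we do not claim that $N^\gamma$ is the smallest possible order.

\section*{Appendix}
\setcounter{theo}{0}
\renewcommand{\thetheo}{A.\arabic{theo}}

All four test statistics are invariant under increasing affine maps of the data. Under $C=\emptyset$ we therefore take $\mu=0$ and $\sigma=1$. The constants $K,\kappa>0$ may change from line to line. They may depend on the auxiliary process, $\psi$ and $\gamma$, but not on $N$, the pair or the threshold. For $f(x)=f_0+f_1x+f_2(x^2-1)$ put $|f|^2:=f_0^2+f_1^2+f_2^2$.

\paragraph{ad Section \ref{s:mosum}}
We use the following result of \citet{Pinelis06}. Let a martingale start at zero, and let its $k$-th difference lie in a predictable interval of length at most $2s_k$, with constants $s_k$ such that $\sum_ks_k^2\le s^2$. Then its final value $S$ satisfies
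\begin{align}\label{pin}
\pr(S\ge y)\le5.7\,(1-\Phi(y/s)),\qquad y\ge0,
\end{align}
where $\Phi$ is the standard normal distribution function. The next lemma makes this applicable to permuted signs. For moment generating functions, a factor $1+O(\log n/n)$ is due to \citet{Barber} and a factor $1+O(1/n)$ to \citet{LK}. We need the martingale form, since (\ref{pin}) gains a factor $1/y$ over the Chernoff bound.

\begin{lemm}\label{signs}
Let $\eps$ be a uniformly random permutation of a fixed vector in $\{-1,1\}^n$, and let $a\in\rn^n$. Then $a^\tp(\eps-\ew\eps)$ is the final value of a martingale as above with $s^2=(1+13/n)|a|^2$.
\end{lemm}

\noindent\textbf{Proof}: Reveal $\eps_1,\ldots,\eps_{n-1}$ in turn, and let $\bar a_k$ be the mean of $a_{k+1},\ldots,a_n$. The $k$-th difference of the Doob martingale is $(a_k-\bar a_k)\eps_k$ plus a predictable term. So we can take $s_k=|a_k-\bar a_k|$. The updating formula for sums of squares gives
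\begin{align}\label{helm}
\sum_{k<n}\frac{n-k}{n-k+1}\,s_k^2=\sum_{i\le n}(a_i-\bar a_0)^2\le|a|^2 .
\end{align}
It remains to order the coordinates such that $G:=\sum_{k<n}s_k^2/(n-k+1)\le13|a|^2/n$.

We claim that $m$ numbers in an interval of length $d$ can be ordered such that their $G$ is at most $4d^2/3$. This is clear for $m=1$. For $m\ge2$, either the $\lceil m/2\rceil$ smallest or the $\lceil m/2\rceil$ largest numbers lie in an interval of length $d/2$. Put these last. By induction they contribute at most $d^2/3$. The first $\lfloor m/2\rfloor$ terms are each at most $d^2/\lceil m/2\rceil$, which proves the claim.

Now at least $n/2$ coordinates satisfy $a_i^2\le2|a|^2/n$. Put these last. By the claim they contribute at most $32|a|^2/(3n)$. All earlier $k$ have $n-k\ge n/2$, so by (\ref{helm}) they contribute at most $2|a|^2/n$.\hfill$\square$

\medskip\noindent\textbf{Proof of Lemma \ref{tail}}: We may assume $30p\le x^2\le2h$, since otherwise the bound is trivial. Each residue class then has $n_m\ge2\lfloor h/p\rfloor\ge h/p$ indices in $I_0$, and their signs sum to $0$ or $\pm1$. The RVs within a class are i.i.d. Hence, given $\mathcal G$, $R$ is distributed as the length of the projection of $\eps$ on a fixed space of dimension at most two, where the signs are permuted uniformly and independently within the classes.

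Let $a$ be a unit vector in this space. Then
\[
|a^\tp\ew\eps|\le\Big(\sum\nolimits_m1/n_m\Big)^{1/2}\le p/\sqrt h\le\sqrt2\,p/x .
\]
Concatenating the martingales of Lemma \ref{signs} over the classes, we see that (\ref{pin}) applies to $a^\tp(\eps-\ew\eps)$ with $s^2=1+13p/h\le(1+13p/x^2)^2$.

Choose at most $5x$ unit vectors such that every direction in the space is within the angle $1/x$ of one of them. If $R>x$, then one of them has $a^\tp\eps>x\cos(1/x)\ge x-1/(2x)$, and so $a^\tp(\eps-\ew\eps)>x-2p/x$. As $(x-2p/x)/s\ge x-15p/x\ge x/2$, Mills' inequality yields
\[
\pr(R>x\mid\mathcal G)\le5x\cdot5.7\cdot\frac{2}{x\sqrt{2\pi}}\,e^{-(x-15p/x)^2/2}\le23e^{15p}e^{-x^2/2}.\tag*{$\square$}
\]

\begin{lemm}\label{gram}
Let $C=\emptyset$. There is a $\lambda>0$ such that, for each interval $I$ of length $h$, with probability at least $1-Ke^{-\kappa h}$
\begin{align}\label{low}
\sum\nolimits_{i\in I}f(X_i)^2\ge\lambda h|f|^2\qquad\text{for all }f\in\mathcal P .
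\end{align}
\end{lemm}

\noindent\textbf{Proof}: Let $z_i:=(1,\xi_i^\tp)^\tp$. The average of $\ew[z_iz_i^\tp]$ over a period is $\mathrm{diag}(1,\Sigma)$, which is positive definite. So for some $b$ and $\lambda>0$ the average of $\ew[z_iz_i^\tp\ind_{\{|X_i|\le b\}}]$ has all eigenvalues at least $2\lambda$. For large $h$, apply Hoeffding's inequality to the nine entries of $h^{-1}\sum_Iz_iz_i^\tp\ind_{\{|X_i|\le b\}}$. Dropping the indicators only increases the quadratic form. Small $h$ are absorbed in $K$.\hfill$\square$

\medskip\noindent\textbf{Proof of Proposition \ref{maxi}}: Let $K_1:=\max(4,1/\kappa)$ with $\kappa$ from Lemma \ref{gram}. There are at most $2gN$ pairs to consider. If $g\le K_1x^2$, this number is at most $2K_1^2(N/g)x^4$, and Lemma \ref{tail} suffices. So let $K_1x^2<g\le N/2$, and set $m:=\lfloor g/(2x^2)\rfloor\ge g/(4x^2)$. Cover the pairs by at most $6gN/m^2\le96(N/g)x^4$ boxes
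\[
\{(h,t):\ h_0\le h<h_0+m,\ \ t_0\le t<t_0+m\},\qquad h_0>g .
\]
We show that the maximum over one box exceeds $x$ with probability at most $Ke^{-x^2/2}$.

\textit{Core and border.} The intervals $A_\ell:=(t_0-h_0+m,t_0]$ and $A_r:=(t_0+m,t_0+h_0]$ lie in the left and right window of every pair in the box. Both have length $h_0-m\ge g/2\ge mx^2$. Let $A:=A_\ell\cup A_r$, and let $R_A$ be the statistic (\ref{proj}) of these two intervals. The border
\[
B:=(t_0-h_0-m,\,t_0-h_0+m]\cup(t_0,\,t_0+m]\cup(t_0+h_0,\,t_0+h_0+2m]
\]
has $5m$ elements and is disjoint from $A$. For a pair in the box, $B':=I_0\setminus A$ consists of four subintervals of $B$ with constant sign, and $\sum_{B'}\eps_i=0$.

Call $i\in B$ large if $|\xi_i|^2>m$, and small otherwise. Let $k$ be the number of large indices. Put $\xi_i':=m^{-1/2}\xi_i\ind_{\{|\xi_i|^2\le m\}}$, and let $S$ be the maximum of $|\sum_{i\in I}\xi_i'|$ over the intervals $I\subset B$. Both $k$ and $S$ have exponential moments of each order, bounded uniformly in the box and in $m$. Indeed, let $v:=\max_i\ew|\xi_i|^2$ and $\theta>0$. Then $\ew k\le5v$, whence $\ew e^{\theta k}\le\exp(5v(e^\theta-1))$. Since $\ew\xi_i=0$, each coordinate $\zeta_i$ of $\pm\xi_i'$ satisfies $|\zeta_i|\le1$, $|\ew\zeta_i|\le v/m$ and $\ew\zeta_i^2\le v/m$. So the expectations sum to at most $5v$ in absolute value, and $\ew\exp(\theta(\zeta_i-\ew\zeta_i))\le\exp(\theta^2e^{2\theta}v/m)$. Doob's $L^2$ inequality for the exponential of the centered partial sums along $B$, followed by H\"older's inequality, gives the claim for $S$. Consequently
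\[
Y:=k+(k+4S)/\sqrt\lambda\qquad\text{satisfies}\qquad\ew e^Y\le K .
\]

\textit{Comparison with the core.} Assume (\ref{low}) for $A_r$. This fails with probability at most $Ke^{-\kappa g/2}\le Ke^{-x^2/2}$. Write $\|f\|_A^2:=\sum_Af(X_i)^2$, so that $\|f\|_A\ge x\sqrt{\lambda m}\,|f|$. The signs of the small indices in $B'$ sum to at most $k$ in absolute value. Hence
\[
\sum_{i\in B'\text{ small}}\eps_if(X_i)\le k|f|+4\sqrt m\,S|f|\le\frac{Y-k}{x}\,\|f\|_A .
\]
The corresponding sum over $A$ is at most $R_A\|f\|_A$, and the one over the large indices in $B'$ is at most $\sqrt k\,\|f\|_{B'}$. By (\ref{proj}) and the Cauchy--Schwarz inequality, every pair in the box satisfies
\[
R_{h,t}^2\le\big(R_A+(Y-k)/x\big)^2+k .
\]
For $k\le x^2$ we have $\sqrt{x^2-k}\ge x-k/x$, so $R_{h,t}>x$ implies $R_A>x-Y/x$. For $k>x^2$ the latter holds trivially. Now $Y$ is independent of $R_A$, and Lemma \ref{tail} gives $\pr(R_A>x-Y/x\mid Y)\le Ke^{Y-x^2/2}$, a bound that is trivial if $Y>x^2$. Taking expectations finishes the proof.\hfill$\square$

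\medskip\noindent\textbf{Proof of Lemma \ref{large}}: The sums of the $\xi_i$ over consecutive periods are i.i.d.~and centered with covariance $p\Sigma$, and $\max_{i\le N}|\xi_i|=o_\pr(\sqrt N)$. So Donsker's theorem gives $W_N\tod W$. By the strong law, $\max_{t\le N}|\sum_{i=1}^tX_i^k-t\mu^{\{k\}}|=o(N)$ a.s.~for $k\le4$. Thus $\hat\Sigma_j\to\Sigma$ for $j\in\{\ell,r,0\}$, uniformly over $h>\delta N$ and $t$. Finally,
\[
\sqrt{h/2}\,\Delta=\Sigma^{1/2}L-\sqrt{h/2}\,(0,\ \hat\mu_r^2-\hat\mu_\ell^2)^\tp ,
\]
where uniformly $L=O_\pr(1)$ and $\hat\mu_j=O_\pr(N^{-1/2})$.\hfill$\square$

\paragraph{ad Section \ref{s:test}}\mbox{}\\
\textbf{Proof of Theorem \ref{main}}: For $0<\delta<\max U$ let $M_N^\delta$ and $M^\delta$ be the quantities in (\ref{M}), restricted to $h>\delta N$ and $u>\delta$. We exclude the countably many $\delta$ that are points of $U$ isolated from the right. Then $(H_N/N)\cap(\delta,1/2]$ converges to the closure of $U\cap(\delta,1/2]$. Lemma \ref{large} and the extended continuous mapping theorem give $M_N^\delta\tod M^\delta$.

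The distribution function $F$ of $M^\delta$ is continuous. Indeed, $M^\delta$ is a convex functional of $W$. Gaussian measures are log-concave \citep{Borell}, so $\log F$ is concave. Let $y_0:=-\psi(\max U)$. Wiener measure charges every ball around zero, so $F$ is positive, and hence continuous, on $(y_0,\infty)$. Moreover $F(y_0)=0$, because $\mathcal L_{\max U,1/2}\ne0$ a.s.

(a) The terms in (\ref{series}) are bounded, so by monotonicity
\begin{align}\label{psilow}
\psi(u)\ge2\log(1/u)-K .
\end{align}
Fix $y\in\rn$. For $2^{-k-1}<h/N\le2^{-k}$ we have $\psi(h/N)\ge\psi_k$. Apply Proposition \ref{maxi} with $g=2^{-k-1}N$ and $x^2=\psi_k+y$. For small $\delta$ and all $N$ this yields
\begin{align}\label{small}
\pr\Big(\max_{h\le\delta N}\max_t\big[R_{h,t}^2-\psi(h/N)\big]>y\Big)
\le K\!\!\sum_{k:\,2^{-k-1}<\delta}\!\!2^k(\psi_k+y)^2e^{-(\psi_k+y)/2}=:r(\delta,y).
\end{align}
By (\ref{series}), $r(\delta,y)\to0$ as $\delta\to0$. For all $z\ge y$ we obtain
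\[
0\le\pr(M_N>z)-\pr(M_N^\delta>z)\le r(\delta,y).
\]
The same holds with $M_N^{\delta'}$, $\delta'<\delta$, in place of $M_N$. Letting $N\to\infty$ and then $\delta'\to0$ gives
\[
0\le\pr(M^*>z)-\pr(M^\delta>z)\le r(\delta,y).
\]
The two displays imply $\pr(M_N>z)\to\pr(M^*>z)$. The second also shows that on $[y,\infty)$ the function $z\mapsto\pr(M^*>z)$ is a uniform limit of continuous functions vanishing at infinity. This proves (a).

(b) Since $M_N\ge M_N^\delta\tod M^\delta$ and $M^\delta\uparrow M^*$, it suffices to show $M^*=\infty$ a.s. For $y>0$ the penalty $\psi+y$ is not admissible either, so it even suffices to show $M^*>0$ a.s. We use the classical second moment method.

At scale $u=2^{-k}$ there are $2^{k-1}$ independent $\chi_2^2$ variables $|\mathcal L_{u,s}|^2$. If $\psi_k\le k$ infinitely often, the claim follows from $2^{k-1}e^{-k/2}\to\infty$. Otherwise note that the terms of (\ref{series}) with $\psi_k>2k$ are summable. So there is a set $\mathcal K$ of integers $k\ge3$, with mutual distances at least $10$, such that $k<\psi_k\le2k$ on $\mathcal K$ and $\sum_{\mathcal K}k^22^ke^{-\psi_k/2}=\infty$. The points of level $k\in\mathcal K$ are
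\[
u=2^{-k}(1+i/k),\quad s=2^{-k}j/k,\qquad i,j\in\mathbb Z,\quad0\le i<k,\quad s\in[1/4,3/4].
\]
To each we attach the event $A:=\{|\mathcal L_{u,s}|^2>\psi_k\}$. It implies $M^*>0$ and has probability $e^{-\psi_k/2}$. These probabilities have infinite sum.

Fix such a point, write $L:=\mathcal L_{u,s}$, and let primes refer to another point of level $l\le k$. Then $L'=\varrho L+\sqrt{1-\varrho^2}\,Z$ with $Z\sim N_2(0,I)$ independent of $L$. Here $\varrho$ is the inner product of $\phi:=(2u)^{-1/2}(\ind_{(s,s+u]}-\ind_{(s-u,s]})$ and $\phi'$. If the supports are disjoint, $A$ and $A'$ are independent. So suppose they overlap. Note that given $A$, the variable $|L|^2-\psi_k$ is again $\chi_2^2$.

Let $l=k$ and $d:=\max(|i-i'|,|j-j'|)$. The symmetric difference of the supports has length $2^{1-k}d/k$, and on it $|\phi\pm\phi'|^2\ge2^{k-2}$. Hence $\theta:=1-|\varrho|\ge d/(4k)$. The event $A'$ forces $|L|>\sqrt{\psi_k}(1+\theta/2)$ or $\sqrt{2\theta}|Z|>\sqrt{\psi_k}\,\theta/2$. Thus $\pr(A'\mid A)\le2e^{-\psi_k\theta/16}\le2e^{-d/64}$. There are at most $8d$ points at distance $d$.

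Let $l\le k-10$. Then $\varrho^2\le u/u'\le2^{1+l-k}$ and $k\le l(1+k-l)$, so $\varrho^2\psi_k\le l/16$. On $A$ we get $|L'|\le\sqrt l/4+(|L|^2-\psi_k)^{1/2}+|Z|$. Thus $\pr(A'\mid A)\le2e^{-9l/128}$. There are at most $l(8l+1)$ overlapping points of level $l$.

So the sum of $\pr(A'\mid A)$ over the overlapping points of level at most $k$ is bounded by an absolute constant. The number of occurring events up to level $n$ therefore has variance at most $K$ times its expectation. The expectation diverges, and by Chebyshev's inequality a.s.~some event occurs.\hfill$\square$

\paragraph{ad Section \ref{s:cpd}}\mbox{}\\
\textbf{Proof of Theorem \ref{power}}: (a) If $(t-h',t+h')$ contains no change point, then $R_{h',t}$ takes the same value for $(X_i)$ as for $(Z_i)$. Apply Theorem \ref{main} to $(Z_i)$.

(b) We may assume $(\mu_c,\sigma_c)=(0,1)$. The assumptions imply $(\mu_{c+1},\sigma_{c+1})\to(0,1)$ and $h\to\infty$. For the pair $(h,c)$ we thus have $\hat\Sigma_0\to\Sigma$ in probability, with $\Sigma$ belonging to $(Z_i)$, and $\Delta=(\mu_{c+1},\sigma_{c+1}^2-1)^\tp+O_\pr(h^{-1/2})$. By (\ref{DR}),
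\[
R_{h,c}=(1+o_\pr(1))\sqrt h\,d_\Gamma(j_c)+O_\pr(1),
\]
whereas $\psi(h/N)+Q=(2+o(1))\log(N/h)\to\infty$.

(c) Take $n:=\lfloor N/(2h)\rfloor$ disjoint blocks of length $2h$, and define $\theta,a>0$ by $2h\theta^2=a^2=(2-\eta)\log(N/h)$. The $k$-th signal has unit variance, and expectation $-\theta$ and $\theta$ on the two halves of block $k$ and zero elsewhere. It belongs to the class considered. Under the zero signal the likelihood ratios are $\Lambda_k=\exp(a\zeta_k-a^2/2)$ with i.i.d.~standard normal $\zeta_k$. Fix $q\in(1,2)$ with $q(2-\eta)<2$. For independent centered RVs, $\ew|\sum Y_k|^q\le2\sum\ew|Y_k|^q$ \citep{vBE}. Hence
\[
\ew\Big|\frac1n\sum\nolimits_k\Lambda_k-1\Big|^q\le Kn^{1-q}e^{q(q-1)a^2/2}\longrightarrow0 .
\]
So the average power over the $n$ signals exceeds the rejection probability under the zero signal by at most $o(1)$.\hfill$\square$

\paragraph{ad Section \ref{s:orig}}
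For a pair and $j\in\{\ell,r\}$ let $m_j:=\max_{i\in I_j}|X_i|$ and $m:=\max(m_\ell,m_r)$. Let $e_j(f)$ and $s_j(f)$ be the empirical mean and standard deviation of $f(X_i)$ over $I_j$. For $(a,b)\ne0$ put
\[
q_j(x):=ax+b(x-\hat\mu_j)^2,\qquad w^2:=s_r(q_r)^2+s_\ell(q_\ell)^2=(a,b)(\hat\Sigma_r+\hat\Sigma_\ell)(a,b)^\tp .
\]
Whenever this matrix is regular, (\ref{DR}) gives
\begin{align}\label{Dsup}
D_{h,t}=\sup_{(a,b)\ne0}\sqrt h\,|a\Delta_1+b\Delta_2|/w .
\end{align}

\begin{lemm}\label{compare}
Let $C=\emptyset$ and $\gamma>0$. With probability tending to one, all pairs with $h\ge N^\gamma$ satisfy $R_{h,t}^2\le6\log N$ and the following.
\begin{itemize}
\item[(i)] If $\min(m_\ell,m_r)\le h^{1.2}$, then $D_{h,t}\le R_{h,t}+Kh^{-1/4}+Kmh^{-3/2}$.
\item[(ii)] $d_\infty(J_{h,t})^2\le R_{h,t}^2+K$. If $\rho=0$, then also $d_I(J_{h,t})^2\le R_{h,t}^2+K$.
\end{itemize}
\end{lemm}

\noindent\textbf{Proof}: \textit{A good event.} There are at most $N^2$ pairs and $N^2$ windows, so we may discard events of probability $o(N^{-2})$ for each. By Lemmas \ref{tail} and \ref{gram} we may assume $R_{h,t}^2\le6\log N$, and (\ref{low}) for both windows. The probability that a window contains $k_0$ or more indices with $|X_i|>h^{0.26}$ is at most $(Kh^{-0.04})^{k_0}$, which is $o(N^{-2})$ for a large constant $k_0$.

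Next consider $\sum_{I_j}X_i^k\ind_{\{|X_i|\le h^{0.26}\}}$. For $k=1,2$ its expectation is $h\mu^{\{k\}}+O(h^{0.48})$, its variance is $O(h)$, and its terms are bounded by $h^{0.52}$. For $k=3$ these three quantities are $h\mu^{\{3\}}+O(h^{0.74})$, $O(h^{1.52})$ and $h^{0.78}$. By Bernstein's inequality, deviations from the expectation larger than $h^{0.53}$ (for $k=1,2$) or $h^{0.79}$ (for $k=3$) have probability at most $2\exp(-\kappa h^{0.01})$. Adding the fewer than $k_0$ omitted terms, we may assume
\begin{align}\label{mom}
\begin{gathered}
|\hat\mu_j|\le K(h^{-0.47}+m_j/h),\qquad|e_j(x^2)-1|\le K(h^{-0.47}+m_j^2/h),\\
|e_j(x^3)-\mu^{\{3\}}|\le K(h^{-0.21}+m_j^3/h).
\end{gathered}
\end{align}
The rest of the proof is deterministic, with $N$ large. We drop the indices $h,t$.

\textit{Two inequalities.} Let $f\in\mathcal P$ and $d:=e_r(f)-e_\ell(f)$. Applying (\ref{proj}) to $f$ minus its mean over $I_0$ gives $hd^2\le R^2(s_r(f)^2+s_\ell(f)^2+d^2/2)$. Hence
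\begin{align}\label{hot}
\sqrt h\,|e_r(f)-e_\ell(f)|\le\tilde R\,\big(s_r(f)^2+s_\ell(f)^2\big)^{1/2},\qquad
\tilde R:=\frac{R}{\sqrt{1-R^2/(2h)}}\le R+h^{-1/2}.
\end{align}
Now subtract a constant from $f$ such that $e_j(f)=0$. Then $|f|\le Ks_j(f)$ by (\ref{low}), and $|f(X_i)|\le\sqrt h\,s_j(f)$ on $I_j$. Evaluating $f$ at the observation of modulus $m_j$ shows $|f_2|m_j^2\le K(\sqrt h+m_j)s_j(f)$. So every $f\in\mathcal P$ satisfies
\begin{align}\label{lead}
|f_2|\le Ks_j(f),\qquad\text{and}\qquad|f_2|\le Ks_j(f)/m_j\quad\text{if }m_j>\sqrt h .
\end{align}
Also by (\ref{low}), $\hat\Sigma_j$ is regular and $\hat\sigma_j^2,\hat\nu_j^2\ge\lambda$.

(i) By symmetry let $m=m_r$. We have $a\Delta_1+b\Delta_2=e_r(q_r)-e_\ell(q_r)+b\Delta_1^2$, and $q_r-q_\ell$ equals $-2b\Delta_1x$ plus a constant. So (\ref{hot}) gives
\[
\frac{\sqrt h\,|a\Delta_1+b\Delta_2|}{w}\le\tilde R\Big(1+2\,\frac{|b\Delta_1|\hat\sigma_\ell}{w}\Big)+\frac{\sqrt h\,|b|\Delta_1^2}{w}.
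\]
We bound the two fractions on the right by (\ref{mom}) and (\ref{lead}). If $m\le\sqrt h$, then $|b|\le Kw$, $|\Delta_1|\le Kh^{-0.47}$ and $\hat\sigma_\ell\le K$. The fractions are then at most $Kh^{-0.47}$ and $Kh^{-0.44}$. If $m>\sqrt h$, then $|b|\le Kw/m$, $|\Delta_1|\le K(h^{-0.47}+m/h)$ and $\hat\sigma_\ell\le K(1+m_\ell/\sqrt h)\le Kh^{0.7}$. The fractions are then at most $Kh^{-0.27}$ and $K(h^{-0.94}+mh^{-3/2})$. As $\tilde R\le h^{0.02}$, (\ref{Dsup}) yields (i).

(ii) First let $m\le h^{0.28}$. Then (i) gives $d_\infty(J)^2\le D^2\le R^2+1$. If $\rho=0$, then by (\ref{mom}) both empirical third central moments are $O(h^{-0.16})$, and so is $\hat\rho$. Hence $d_I(J)^2\le(1+|\hat\rho|)D^2\le R^2+2$.

Now let $m=m_j>h^{0.28}$. By (\ref{mom}) we have $\sqrt h\,|\Delta_2|\le K(h^{0.03}+m^2/\sqrt h)\le Km^2/\sqrt h$, and the observation of modulus $m$ in $I_j$ satisfies $(X_i-\hat\mu_j)^2-\hat\sigma_j^2\ge m^2/2$. Thus $\hat\nu_j\ge m^2/(2\sqrt h)$ and $|V|\le K$. Further $|E|\le\tilde R$, by (\ref{hot}) with $f(x)=x$. So $d_\infty(J)^2\le d_I(J)^2\le R^2+K$.\hfill$\square$

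\medskip\noindent\textbf{Proof of Theorem \ref{orig}}: Restrict the statistics to $h>\delta N$, with $\delta$ as in the proof of Theorem \ref{main}. By Lemma \ref{large} the ellipse statistic then converges in distribution to $M^\delta$, and so does the circle statistic if $\rho=0$. The square statistic is at most $M_N^\delta+o_\pr(1)$, since $\mathrm{diag}(\sigma,\nu)^{-1}\Sigma^{1/2}$ has rows of unit length. For (a) and (b) it therefore suffices to show, for each $y$, that the penalized maximum over $h_N\le h\le\delta N$ exceeds $y$ with probability at most $r(\delta,y-K)+o(1)$.

(a) This follows from Lemma \ref{compare}(ii) and (\ref{small}).

(b) Apply Lemma \ref{compare} with $\gamma=1/7$. Three further statements hold with probability tending to one. First, $\max_{i\le N}|X_i|\le\eta_NN^{1/4}$ for a suitable sequence $\eta_N\to0$, as fourth moments are finite. Second, all pairs with $h\ge h_N$ have $\min(m_\ell,m_r)\le h^{1.2}$. By independence of the two windows, this fails with probability at most
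\[
N\sum\nolimits_{h\ge h_N}(Kh^{-3.8})^2\le KNh_N^{-6.6}\longrightarrow0 .
\]
Third, all pairs with $h\ge h_N$ and $m>h^{3/2}/\log N$ have $R_{h,t}^2\le\log N$. Since $m$ is $\mathcal G$-measurable, Lemma \ref{tail} shows that this fails with probability at most
\[
N\sum\nolimits_{h\ge h_N}KN^{-1/2}\,h^{-5}(\log N)^4\le KN^{1/2}(\log N)^4h_N^{-4}\longrightarrow0 .
\]
On these events consider a pair with $h\ge h_N$. If $m\le h^{3/2}/\log N$, then Lemma \ref{compare}(i) gives $D_{h,t}^2\le R_{h,t}^2+1$, and (\ref{small}) applies. Otherwise $h\le N^{1/6}(\log N)^{2/3}$, so $\psi(h/N)\ge(5/3-o(1))\log N$ by (\ref{psilow}). Moreover $mh^{-3/2}\le\eta_NN^{1/4}h_N^{-3/2}=o(\sqrt{\log N})$, so $D_{h,t}^2\le(1+o(1))\log N$. Hence $D_{h,t}^2-\psi(h/N)\to-\infty$ uniformly over these pairs.

(c) Choose increasing $N_k\ge8^k$ such that $g_k:=\max(h_{N_k},\lceil N_k^{1/7}\rceil)$ satisfies $g_k^6(\log N_k)^2\le2^{-k}N_k$. Put $x_k:=kg_k^{3/2}(\log N_k)^{1/2}$. Let the law of $X_1$ give mass $k/N_k$ to each of $\pm x_k$, for all $k$, and spread the remaining mass as $N(0,1)$. It is symmetric, $\Sigma$ is regular, and $\ew X_1^4\le3+2\sum_kk^52^{-k}<\infty$.

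Write $N=N_k$ and $h=g_k$, and let $k\to\infty$. With probability tending to one there is a first index $\tau\in[1,N/2]$ with $X_\tau=x_k$. Take the pair whose left window starts at $\tau$. Given $\tau$, its other $2h-1$ observations are i.i.d.~with the original law. As $x_k/h^{3/2}\to\infty$, we have $\Delta_1=-(1+o_\pr(1))x_k/h$. Also $\hat\Sigma_r$ is regular with probability tending to one.

In (\ref{Dsup}) choose $b=1$ and $a=2\hat\mu_\ell-x_k$. Let $f(x):=x^2-x_kx$, which vanishes at the outlier. Up to constants, $q_\ell=f$ and $q_r=f-2\Delta_1x$. Therefore $w=O_\pr(x_k)$ and
\[
a\Delta_1+\Delta_2=e_r(f)-e_\ell(f)-\Delta_1^2=O_\pr(x_k/\sqrt h)-\Delta_1^2=-(1+o_\pr(1))\,x_k^2/h^2 .
\]
Thus $D_{h,t}/\sqrt{\log N}\ge(1+o_\pr(1))\,kx_k/w\to\infty$ in probability. Since $h\in H_N$ and $\psi(h/N)=O(\log N)$, it follows that $M_{N_k}(\hat\Gamma)\to\infty$ in probability.\hfill$\square$

\end{document}
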